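\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\that}{\hat{\theta}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\MSE}{{\rm MSE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newtheorem{Res}{Result}

\begin{document}
\begin{center}
{\Large\bf On second order optimal estimators for proportional error nonlinear regression models at every sample size}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
Abstract
\end{center}

We study nonlinear regression models in which the error standard deviation is an unknown multiple $\sigma$ of the mean. Lockhart and Navaratna found that maximum likelihood (ML), quasi likelihood (QL), weighted least squares (WLS) and data weighted least squares (DWLS) have equal variances to order $\sigma^2$. They also found that ML improves on QL in large samples if the first four moments of the errors are normal. We extend the comparison to every sample size $n$ exceeding the number $p$ of parameters, and to all estimators.

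For fixed $n$ we obtain the variances to order $\sigma^4$. Once the biases are matched, ML and WLS tie, QL loses an explicit amount, and DWLS loses nine times that amount. Without the matching, ML can be worse than QL in both bias and variance. Under mild conditions on the design, the four moment condition is necessary as well as sufficient for the optimality of ML among smooth estimators.

The main result is an inequality for normal errors whose constants are free of $n$ and $\sigma$. It shows that, on average over the parameters, no estimator with the same bias as an adjusted ML estimator can improve its mean squared error by more than $O(\sigma^6/n^3)$. No regularity is asked of the competitor, and $\sigma$ need not be consistently estimable. With no condition on the bias, we find the exact $\sigma^4$ terms of the Bayes and minimax risks for fixed $n$. Ignorance of $\sigma$ enters these terms through the factor $(n-p)/(n-p+2)$.

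\section{Introduction}

When an experiment consists of a few precise measurements, it is natural to hold the sample size fixed and let the error level tend to zero, as Kadane \cite{kadane} did. Lockhart and Navaratna \cite{LN} used this approach for four estimators that arise in thermoluminescence dating. At the order to which they worked, the four variances coincide. They separated ML from QL by turning to large sample covariance matrices (their Result 3). Their ranking therefore concerns one competitor, and it does not cover the small data sets that motivated the study.

In large samples much more is known. The first order comparison of ML and QL, including its sensitivity to the error distribution, is treated by Carroll and Ruppert \cite{CR}. Second order efficiency of bias adjusted ML goes back to Rao \cite{rao} and Efron \cite{efron}. Complete class versions are due to Pfanzagl and Wefelmeyer \cite{PW}, Ghosh, Sinha and Wieand \cite{GSW}, and Bickel, G\"otze and van Zwet \cite{BGZ}, whose Bayes argument is the closest precedent for our main proof. In these theorems the information about every parameter tends to infinity. Here the information about $\log\sigma$ is $2n$ however small $\sigma$ may be, so for fixed $n$ a bias correction carries noise as large as the bias it removes. Our contribution is a theory that covers this case and holds uniformly from $n=p+1$ to $n=\infty$.

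In Section~\ref{models} we set out the model and find the variances of smooth estimators to order $\sigma^4$. In Section~\ref{uniform} we compare ML first with QL and then with arbitrary estimators, uniformly in $n$. The main theorem is Result~\ref{main}. Section~\ref{risk} derives the exact Bayes and minimax risks from it. An example is worked in Section~\ref{example}, and Section~\ref{conclude} discusses the scope of the results. Two expansions are proved in the Appendix.

\section{The model and the estimating equations}
\label{models}

The observations are
\[ y_i=f_i(\theta)(1+\sigma\epsilon_i),\qquad i=1,\dots,n, \]
where $f_i(\theta)=f(x_i,\theta)>0$. The errors are independent and identically distributed, with mean 0, variance 1 and finite $\kappa_3=\E\epsilon_i^3$ and $\kappa_4=\E\epsilon_i^4-3$. The parameter set $\Theta\subset\mathbb R^p$ is compact and convex, and the true $\theta$ ranges over a compact subset $K$ of its interior. We estimate a real function $g(\theta)$. An estimator is a measurable function of $y$; it may not use $\sigma$.

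Throughout, $m=n-p\ge1$, and there is a constant $L$ such that $0<\sigma\le L$ and the following hold.
\begin{itemize}
\item[(A1)] The functions $g$ and $\eta_i=\log f_i$ are smooth ($C^\infty$) near $\Theta$. They and their derivatives up to order six are bounded by $L$ on $\Theta$.
\item[(A2)] $n^{-1}\sum_i\{\eta_i(t)-\eta_i(\theta)\}^2\ge |t-\theta|^2/L$ for all $t,\theta\in\Theta$.
\end{itemize}
Let $J$ be the $n\times p$ matrix with rows $J_i^T=\nabla\eta_i^T$, and let $\bar J=n^{-1}\sum J_i$. Condition (A2) gives $J^TJ\ge (n/L)I$. For a single smooth design, a suitable $L$ exists whenever $\theta$ is identifiable and $J$ has rank $p$ throughout $\Theta$.

Write $r_i(t)=y_i/f_i(t)-1$ and $G(t)=\{\prod f_i(t)\}^{1/n}$. The four estimators of $\theta$ are measurable minimizers over $\Theta$ of
\begin{align*}
\text{ML:}&\quad G^2\sum r_i^2, & \text{QL:}&\quad \sum(r_i+\eta_i),\\
\text{WLS:}&\quad \sum r_i^2, & \text{DWLS:}&\quad \sum r_i^2/(1+r_i)^2 ,
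\end{align*}
and $g$ is estimated by substitution. (DWLS may take any value in $\Theta$ if some $y_i=0$.) The first criterion is the familiar geometric mean form of the normal profile likelihood \cite{CR}. Since $\nabla r_i=-(1+r_i)J_i$, each estimating equation has the form
\begin{equation}\label{ee}
\sum_i J_i\left\{r_i+\lambda r_i^2-\mu|r|^2/n+O(|r|^3)\right\}=0,
\end{equation}
with $\lambda$ and $\mu$ as in Table~\ref{tab}.

We use the notation
\begin{gather*}
H=J(J^TJ)^{-1}J^T,\qquad M=I-H,\qquad w=(J^TJ)^{-1}\nabla g,\\
a=Jw,\qquad A={\rm diag}(a_i),\qquad \bar a=n^{-1}\textstyle\sum a_i,\qquad \dot a=\partial a/\partial\theta^T .
\end{gather*}
With $\|\cdot\|$ the Frobenius norm, we also put
\begin{gather*}
N=\tfrac12(\dot a-3AJ)(J^TJ)^{-1}J^T,\qquad b_W=\tr N+\tr A,\\
\Gamma=\|N\|^2+\|MN\|^2-|a|^2,\qquad B_0=MAM-m^{-1}\tr(MA)M,\\
\Delta=\|B_0\|^2=\sum_{i,j}M_{ij}^2a_ia_j-m^{-1}\Big(\sum_iM_{ii}a_i\Big)^2 .
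\end{gather*}
All of these are functions of $\theta$. In the rest of this section the design is fixed and $\sigma\to0$.

Call an estimator $T$ {\em regular} if $|T(y)|/(1+|y|^2)$ is bounded and, for each interior $\theta$, the function $F(\theta,z)=T(f_1(\theta)(1+z_1),\dots,f_n(\theta)(1+z_n))$ is smooth near $z=0$ with
\begin{equation}\label{reg}
F(\theta,z)=g(\theta)+a^Tz+z^TSz+F_3(z)+O(|z|^4).
\end{equation}
Here $S$ is a symmetric matrix and $F_3$ is a cubic form, both depending on $\theta$.

The four estimators are regular. Indeed, at $z=0$ each criterion has the unique minimizer $\theta$, with Hessian a positive multiple of $J^TJ$. By compactness and the implicit function theorem the minimizer is smooth near $z=0$, and by (\ref{ee}) it equals $\theta+(J^TJ)^{-1}J^Tz+O(|z|^2)$.

\subsection{Biases of regular estimators}

Box \cite{box} found the leading bias of nonlinear least squares, and the four biases in Table~\ref{tab} are equivalent to those in \cite{LN}. What we need in addition is the structure of $S$.

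\begin{table}[h]
\begin{center}
\begin{tabular}{|l|r|r|c|c|}\hline
Method & $\lambda$ & $\mu$ & Bias coefficient $b$ & $\|B\|^2$\\ \hline
ML & 1 & 1 & $b_W-m\bar a$ & 0\\
QL & 0 & 0 & $b_W-\tr(MA)$ & $\Delta$\\
WLS & 1 & 0 & $b_W$ & 0\\
DWLS & $-2$ & 0 & $b_W-3\tr(MA)$ & $9\Delta$\\ \hline
\end{tabular}
\end{center}
\caption{Quantities that determine the mean squared errors to order $\sigma^4$}
\label{tab}
\end{table}

\begin{Res}\label{bias}
A regular estimator has bias $\sigma^2b+o(\sigma^2)$ uniformly on $K$, where $b=\tr S$. Moreover
\begin{equation}\label{blocks}
(S-A)H=N,\qquad M(S-A)M=m^{-1}(b-b_W)M+B,
\end{equation}
where $\tr B=0$. For the four methods, $b$ and $\|B\|^2$ are as in Table~\ref{tab}.
\end{Res}

\pf The difference $F-g-a^Tz-z^TSz$ is bounded by a constant times $\min(|z|^3,|z|^2)$, uniformly on $K$. Put $z=\sigma\epsilon$ and use dominated convergence to obtain the bias.

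The chain rule gives
\begin{equation}\label{chain}
\frac{\partial F}{\partial\theta_k}=\sum_iJ_{ik}(1+z_i)\frac{\partial F}{\partial z_i}.
\end{equation}
The terms of degree one in $z$ give $\dot a=2SJ+AJ$, and hence $(S-A)H=N$. It follows that $M(S-A)M$ has trace $b-\tr A-\tr N=b-b_W$. This proves (\ref{blocks}).

Now let $t$ be one of the four estimates of $\theta$, and take $z=Mz$, so that $J^Tz=0$. Then $t-\theta=O(|z|^2)$ and $r(t)=z-J(t-\theta)+O(|z|^3)$. Equation (\ref{ee}) becomes
\[ J^TJ(t-\theta)=\sum_iJ_i(\lambda z_i^2-\mu|z|^2/n)+O(|z|^3). \]
Multiplying by $w^T$ shows that $MSM=\lambda MAM-\mu\bar aM$. Thus $b-b_W=(\lambda-1)\tr(MA)-\mu m\bar a$ and $B=(\lambda-1)B_0$.

\medskip
From now on $\that$ is the ML estimator, $\hat r=r(\that)$ and $\hat\sigma^2=|\hat r|^2/m$. To {\em adjust} a regular estimator is to add $u(\that)\hat\sigma^2$ to it, with $u$ smooth near $\Theta$. Since $\hat r=Mz+O(|z|^2)$, this adds $uM/m$ to $S$. It therefore adds $u$ to $b$ and leaves $B$ unchanged. In this way each method can be given any smooth bias coefficient near $K$.

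\subsection{Variances to order $\sigma^4$}

Higher order variances have been calculated by Clarke \cite{clarke} for nonlinear least squares, and by Naftali and Makris \cite{NM} for ML at high signal to noise ratio. The next formula covers all regular estimators at once. It is a fixed sample counterpart of the decomposition in \cite{efron}, with an extra term $(b-b_W)^2/m$ that comes from estimating $\sigma$. Hahn et al.\ \cite{hahn} found a related inflation in large samples when the bias is estimated too slowly.

\begin{Res}\label{var}
Let $\kappa_3=\kappa_4=0$. For every regular estimator, uniformly on $K$,
\begin{equation}\label{varf}
\Var(T)=\sigma^2|a|^2+2\sigma^4\left\{\Gamma+w^T\nabla b+\frac{(b-b_W)^2}{m}+\|B\|^2\right\}+o(\sigma^4).
\end{equation}
Among regular estimators with a given function $b$, adjusted ML and adjusted WLS therefore have the smallest variance to order $\sigma^4$. Adjusted QL exceeds it by $2\Delta\sigma^4$, and adjusted DWLS by $18\Delta\sigma^4$.
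\end{Res}

\pf We keep $\kappa_3$ and $\kappa_4$ general at first. The function $(F-g)^2$ differs from its Taylor polynomial of degree four by at most a constant times $\min(|z|^5,|z|^4)$. By dominated convergence and Result~\ref{bias},
\begin{align}
\Var(T)={}&\sigma^2|a|^2+2\sigma^3\E(a^T\epsilon\;\epsilon^TS\epsilon)\notag\\
&+\sigma^4\left[\Var(\epsilon^TS\epsilon)+2\E\{a^T\epsilon\,F_3(\epsilon)\}\right]+o(\sigma^4).\label{raw}
\end{align}
Let $d_i$ be the coefficient of $z_i^3$ in $F_3$. Expanding in monomials gives
\begin{gather*}
\E(a^T\epsilon\;\epsilon^TS\epsilon)=\kappa_3\tr(AS),\qquad
\Var(\epsilon^TS\epsilon)=2\|S\|^2+\kappa_4\textstyle\sum S_{ii}^2,\\
\E\{a^T\epsilon\,F_3(\epsilon)\}=\E\{a^T\nabla_zF_3(\epsilon)\}+\kappa_4\textstyle\sum a_id_i .
\end{gather*}
To eliminate $F_3$, multiply (\ref{chain}) by $w_k$, sum over $k$ and keep the terms of degree two:
\[ \sum_kw_k\,z^T(\partial S/\partial\theta_k)z=a^T\nabla_zF_3(z)+2z^TASz. \]
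Taking expectations at $z=\epsilon$ gives $\E\{a^T\nabla_zF_3(\epsilon)\}=w^T\nabla b-2\tr(AS)$. Hence
\begin{align}
\Var(T)={}&\sigma^2|a|^2+2\sigma^4\left(\|S-A\|^2-|a|^2+w^T\nabla b\right)\notag\\
&+2\sigma^3\kappa_3\tr(AS)+\sigma^4\kappa_4\sum_i(S_{ii}^2+2a_id_i)+o(\sigma^4).\label{gen}
\end{align}
Finally split $S-A$ into blocks along $H$ and $M$. By (\ref{blocks}),
\[ \|S-A\|^2=\|HN\|^2+2\|MN\|^2+(b-b_W)^2/m+\|B\|^2, \]
which gives (\ref{varf}). The comparisons follow from Table~\ref{tab}.

\medskip
If $f=\theta_1f^*$, and neither $f^*$ nor $g$ involves $\theta_1$, then $n\bar a=\theta_1(J^Ta)_1=\theta_1\partial g/\partial\theta_1=0$. Result 2 of \cite{LN} says that ML and WLS then have the same leading bias. By (\ref{varf}) they also have the same variance to order $\sigma^4$.

We next show that the moment condition cannot be weakened.

\begin{Res}\label{nec}
Suppose that $(\kappa_3,\kappa_4)\ne(0,0)$, and that $\Delta>0$ and $\max_iH_{ii}<1/2$ at some $\theta\in K$. For every regular estimator there is another, with the same function $b$, whose variance at $\theta$ is smaller by at least $\sigma^4$ for all small $\sigma$.
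\end{Res}

\pf If $\kappa_3\ne0$, add $s\,\hat r^TB_0(\that)\hat r$ to the estimator, for a constant $s$. This adds $sB_0$ to $S$ and does not change $b$. By (\ref{gen}) the variance changes by $2s\kappa_3\Delta\sigma^3+O(\sigma^4)$. Take $s=-\kappa_3$.

If $\kappa_3=0\ne\kappa_4$, add $s\sum_ia_i(\that)\hat r_i^3/(1+|\hat r|^2)$. This leaves $S$ unchanged and adds $s\sum_ia_iM_{ij}^3$ to $d_j$. The variance changes by $2s\kappa_4\sigma^4\sum_{i,j}a_ia_jM_{ij}^3+o(\sigma^4)$. The matrix with entries $M_{ij}^3$ is positive definite, since
\[ \sum_{j\ne i}|M_{ij}|^3\le\Big(\sum_{j\ne i}M_{ij}^2\Big)^{3/2}=\{H_{ii}(1-H_{ii})\}^{3/2}<M_{ii}^3 . \]
As $\Delta>0$ implies $a\ne0$, a suitable $s$ gives the result.

\section{Behaviour of the estimators uniformly in the sample size}
\label{uniform}

In this section and in the Appendix, constants depend only on $p$, $\Theta$, $K$, $L$ and the error distribution. They do not otherwise depend on $n$, $\sigma$ or the design. We put $\tau=\sigma/\sqrt n$. We write $X=O_*(\alpha)$ if for each $k\ge1$ there is such a constant $C_k$ with $(\E|X|^k)^{1/k}\le C_k\alpha$ for all $\theta\in K$.

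\subsection{Comparison of ML with QL}

Let $\tilde a_i=a_i-\bar a$, $\tilde A={\rm diag}(\tilde a_i)$ and $\beta=\sum_iH_{ii}\tilde a_i$. By Table~\ref{tab}, $\beta=b_{QL}-b_{ML}$. The large sample covariance matrices in \cite{LN} give ML the advantage $2\sigma^4|\tilde a|^2$ to leading order. The actual variances of the unadjusted estimators behave as follows.

\begin{Res}\label{mlql}
Let $\kappa_3=\kappa_4=0$. For every fixed design,
\begin{equation}\label{diff}
\Var(T_{QL})-\Var(T_{ML})=2\sigma^4\left\{\|M\tilde AM\|^2+w^T\nabla\beta-2\bar a\beta\right\}+o(\sigma^4).
\end{equation}
The expression in braces is $|\tilde a|^2+O(n^{-2})$. If all moments of the errors are finite, the remainder in (\ref{diff}) is $O(\sigma^5/n)$. In that case there is a constant $C$ such that ML has strictly smaller variance than QL whenever $n|\tilde a|^2>C(\sigma+1/n)$.
\end{Res}

\pf By (\ref{varf}) and Table~\ref{tab}, the coefficient of $2\sigma^4$ is $w^T\nabla\beta+\|MAM\|^2-m\bar a^2$. Substituting $A=\tilde A+\bar aI$ and $\tr(M\tilde A)=-\beta$ gives (\ref{diff}).

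By (A1) and (A2), each of $w$, $a_i$, $H_{ij}$, $\beta$ and $\nabla\beta$ is $O(1/n)$. In particular
\[ \|M\tilde AM\|^2=|\tilde a|^2-2\sum_iH_{ii}\tilde a_i^2+\sum_{i,j}H_{ij}^2\tilde a_i\tilde a_j=|\tilde a|^2+O(n^{-2}). \]
The Appendix shows that for ML and QL the remainder in (\ref{raw}) is $O(\sigma^5/n)$. The last assertion follows.

\medskip
For a slope in a log-linear model with an intercept, $\bar a=0$ and $\nabla\beta=0$, so the expression in braces is nonnegative at every sample size. In general it can be negative, as Section~\ref{example} shows.

\subsection{Comparison of ML with arbitrary estimators}

Now let the errors be normal. Let $c$ be a $C^1$ function on $\Theta\times[0,\infty)$ which, with its first derivatives, is bounded by $L$. We consider the adjusted ML estimator
\[ T_c=g(\that)+c(\that,\hat\sigma)\,\hat\sigma^2/n . \]
The choice $c=0$ gives ML itself.

Let $P=P(y;\theta,\sigma)$ be the density of the data and put $\ell=\log\sigma$. Define
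\begin{gather*}
\nabla^\circ=\nabla_\theta-\bar J\,\partial_\ell,\qquad \dv^\circ X=\dv_\theta X-\bar J^T\partial_\ell X,\\
v=n\Big\{J^TJ+2\sigma^2\sum_i(J_i-\bar J)(J_i-\bar J)^T\Big\}^{-1}\nabla g .
\end{gather*}
Thus $\nabla^\circ$ differentiates in $\theta$ while holding $\sigma G(\theta)$ fixed. Derivatives of random quantities are taken with $y$ fixed.

In the Appendix we construct a vector $V(\theta,\sigma,y)$, which is $C^1$ in $(\theta,\ell)$, and a bounded nonrandom function $\nu(\theta,\sigma)$, such that
\begin{align}
T_c-g&=\tau^2\left\{V^T\nabla^\circ\log P+\frac cm(\partial_\ell\log P+n)\right\}+O_*(\tau^3),\label{e1}\\
V&=v+O_*(\tau),\qquad \dv^\circ V=\dv^\circ v+\frac{cn}{m}-\nu+O_*(\tau),\label{e2}\\
\E T_c-g&=\tau^2\nu+O(\tau^3).\label{e3}
\end{align}
Here $c=c(\theta,\sigma)$. Also $\nu=\nu_0+c$, where $\nu_0$ does not depend on $c$ and has bounded first derivatives in $(\theta,\sigma)$. So, for $L$ large enough, any bias of the form $\tau^2$ times a smooth function can be matched by a choice of $c$, up to $O(\tau^3)$.

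An arbitrary estimator may be superefficient at a given parameter value, so we average over the parameters. Let $\psi(\theta,\ell)$ be any $C^1$ function with compact support in $K\times(-\infty,\log L]$ and $\iint\psi^2=1$. Double integrals are with respect to $d\theta\,d\ell$. Let $\bar\tau$ be the largest value of $\tau$ on the support, and put
\[ I_\psi^2=1+\iint|\nabla\psi|^2,\qquad \langle X\rangle=\iint\tau^{-4}X\,\psi^2 , \]
where $\nabla\psi$ is the gradient in $(\theta,\ell)$. Finally let
\begin{equation}\label{h}
h=\psi\left\{\nu-\dv^\circ v-2\bar J^Tv+\frac{2c-\partial_\ell c}{m}\right\}-2v^T\nabla^\circ\psi-\frac{2c}{m}\partial_\ell\psi .
\end{equation}
The coefficients in (\ref{h}) are bounded, so $\|h\|_2=(\iint h^2)^{1/2}\le CI_\psi$.

\begin{Res}\label{main}
Let the errors be normal, let $n\ge p+1$, and let $T$ be any estimator with $\langle\MSE(T)\rangle<\infty$. Put
\[ D=T-T_c,\qquad \delta=\E D,\qquad X=\langle\MSE(T)-\MSE(T_c)\rangle. \]
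There is a constant $C$, depending only on $p$, $\Theta$, $K$ and $L$, such that
\begin{equation}\label{pyth}
\left|X-\langle\E D^2\rangle-2\iint\psi h\,\tau^{-2}\delta\right|\le CI_\psi\bar\tau\,\langle\E D^2\rangle^{1/2}.
\end{equation}
In particular,
\begin{align}
X&\ge\tfrac12\langle\E D^2\rangle-CI_\psi\langle\delta^2\rangle^{1/2}-CI_\psi^2\bar\tau^2,\label{low1}\\
X&\ge-\left(\|h\|_2+CI_\psi\bar\tau\right)^2.\label{low2}
\end{align}
\end{Res}

\pf We integrate by parts in the parameters, as in the proof of the van Trees inequality \cite{GL}. Since $\bar J$ does not involve $\ell$, the operator $\dv^\circ$ applied to a compactly supported field has integral zero. For each fixed $y$, (\ref{e1}) therefore gives
\begin{align*}
\iint\frac{\psi^2}{\tau^4}(T_c-g)P
=\iint\bigg\{&-\dv^\circ\Big(\frac{\psi^2V}{\tau^2}\Big)-\partial_\ell\Big(\frac{\psi^2c}{\tau^2m}\Big)\\
&+\frac{\psi^2cn}{\tau^2m}+\frac{\psi^2}{\tau^4}O_*(\tau^3)\bigg\}P ,
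\end{align*}
where the last term contains the remainder in (\ref{e1}). Expand the derivatives, using $\partial_\ell\tau^{-2}=-2\tau^{-2}$ and $\nabla^\circ\tau^{-2}=2\bar J\tau^{-2}$. By (\ref{e2}) and (\ref{h}), the expression in braces equals $\psi\tau^{-2}(h+Y)$, where $Y=(|\psi|+|\nabla\psi|)\,O_*(\tau)$.

Multiply by $D(y)$ and integrate over $y$. The Cauchy--Schwarz inequality justifies the change in the order of integration, and we obtain
\[ \langle\E\{D(T_c-g)\}\rangle=\iint\psi h\,\tau^{-2}\delta+\iint\psi\tau^{-2}\E(DY). \]
The last term is at most
\[ \langle\E D^2\rangle^{1/2}\Big(\iint\E Y^2\Big)^{1/2}\le CI_\psi\bar\tau\,\langle\E D^2\rangle^{1/2} \]
in absolute value. Since $X=\langle\E D^2\rangle+2\langle\E\{D(T_c-g)\}\rangle$, this proves (\ref{pyth}).

Next,
\[ \Big|\iint\psi h\,\tau^{-2}\delta\Big|\le\|h\|_2\langle\delta^2\rangle^{1/2}\le\|h\|_2\langle\E D^2\rangle^{1/2}. \]
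The first bound and the inequality $st\le(s^2+t^2)/2$ give (\ref{low1}). The second bound gives (\ref{low2}) on completing the square.

\medskip
Recall that $\langle\cdot\rangle$ measures risk in units of $\tau^4$. If $T$ has the same bias as $T_c$, then by (\ref{low1}) its average gain is at most of order $\tau^6=\sigma^6/n^3$. If the biases agree to $o(\tau^2)$, the gain is $o(\tau^4)$, and $T$ can equal $T_c$ in risk to this order only if $\langle\E D^2\rangle\to0$. These conclusions hold whenever $\bar\tau\to0$ with $I_\psi$ bounded. Taking $n\to\infty$ with $\sigma$ of order one gives a statement of the classical kind \cite{GSW,BGZ}. Fixed $n$, and every joint limit in between, are covered as well.

\section{Bayes and minimax risks}
\label{risk}

We now fix the design again and remove the restriction on the bias. Levit \cite{levit} and Bickel \cite{bickel} connected second order minimax risks with Dirichlet eigenvalues, and Landsman \cite{lands} treated exponential dispersion models. Part (c) below uses their eigenfunction construction. The new feature is the exact effect of an error level that cannot be estimated consistently. It appears through
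\[ \gamma=\frac{m}{m+2}, \]
a factor that also occurs in the risk of the James--Stein estimator with unknown variance \cite{JS}.

Put $\mathcal R_\sigma(T)=\sigma^{-4}\{\MSE(T)-\sigma^2|a|^2\}$. For $b$ smooth near $\Theta$, let $T^b=g(\that)+(b-b_{ML})(\that)\,\hat\sigma^2$. By Results \ref{bias} and \ref{var}, uniformly on compact sets of interior points,
\begin{equation}\label{R}
\mathcal R_\sigma(T^b)\to R(b)=b^2+2\Gamma+2w^T\nabla b+2(b-b_W)^2/m .
\end{equation}
A {\em test function} is a smooth $\phi(\theta)$ with compact support in the interior of $\Theta$ and $\int\phi^2=1$. We regard $\phi^2$ as a prior density and define
\[ \mathcal D\phi=2w^T\nabla\phi+(\dv w-b_W)\phi,\qquad
\mathcal E(\phi)=\int\phi^2R(b_W)-\gamma\int(\mathcal D\phi)^2 . \]
Below, a subscript $k$ on $R$, $\mathcal D$ or $\mathcal E$ indicates the choice $g=\theta_k$.

\begin{Res}\label{bayes}
Let the errors be normal and let $\phi$ be a test function.

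(a) Let $b$ be smooth near $\Theta$. Every estimator $T$ with bias $\sigma^2b+o(\sigma^2)$, uniformly on the support of $\phi$, satisfies
\[ \limsup_{\sigma\to0}\int\phi^2\,\mathcal R_\sigma(T)\ge\int\phi^2R(b), \]
and equality holds for $T^b$.

(b) With the infimum taken over all estimators,
\[ \inf_T\;\limsup_{\sigma\to0}\int\phi^2\,\mathcal R_\sigma(T)=\mathcal E(\phi). \]

(c) Let $\Omega$ be an open ball whose closure lies in the interior of $\Theta$. Let $\rho(\Omega)$ be the supremum of $\sum_k\mathcal E_k(\phi)$ over test functions supported in $\Omega$. With the infimum taken over all estimators of the vector $\theta$,
\[ \inf_T\;\limsup_{\sigma\to0}\;\sup_{\theta\in\Omega}\;\sigma^{-4}\left\{\E|T-\theta|^2-\sigma^2\tr(J^TJ)^{-1}\right\}=\rho(\Omega). \]
Both infima are unchanged if only adjusted ML estimators are allowed.
\end{Res}

\pf Put $u=b-b_W$. Then
\begin{equation}\label{Ru}
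R(b)=R(b_W)+\gamma^{-1}u^2+2b_Wu+2w^T\nabla u .
\end{equation}
Integrating by parts and completing the square, we find
\begin{equation}\label{square}
\int\phi^2R(b)=\mathcal E(\phi)+\gamma\int e_b^2,\qquad e_b=\gamma^{-1}u\phi-\mathcal D\phi .
\end{equation}

Take a smooth $\chi$ supported in $[-2,-1]$ with $\int\chi^2=1$. Let $\psi_j=\phi(\theta)j^{-1/2}\chi(\ell/j)$ and $[T]_j=\iint\psi_j^2\,\mathcal R_\sigma(T)$. Since $[T]_j$ is an average over $\sigma\le e^{-j}$,
\begin{equation}\label{avg}
\limsup_{\sigma\to0}\int\phi^2\,\mathcal R_\sigma(T)\ge\liminf_{j\to\infty}\,[T]_j .
\end{equation}
Apply Result~\ref{main} with $K$ the support of $\phi$, $\psi=\psi_j$ and $c=n(b-b_{ML})$, enlarging $L$ if necessary. Then $T_c=T^b$ and $X=n^2([T]_j-[T^b]_j)$. (If $[T]_j=\infty$, the lower bounds below are trivial for that $j$.) As $j\to\infty$, we have $\bar\tau\to0$ and $\iint(\partial_\ell\psi_j)^2\to0$, while $I_\psi$ stays bounded and $[T^b]_j\to\int\phi^2R(b)$.

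In case (a), $\langle\delta^2\rangle\to0$. The claim follows from (\ref{low1}), (\ref{avg}) and (\ref{R}).

For (b) we find the limit of $\|h\|_2$. As $\sigma\to0$, uniformly on $K$, we have $v\to nw$ and $\dv^\circ v\to n\dv w$. Comparing (\ref{e3}) with Result~\ref{bias} shows that $\nu\to nb$. Also $\bar J^Tw=\bar a$ and $b_{ML}=b_W-m\bar a$, so that
\[ \phi\left\{b-\dv w-2\bar a+2(b-b_{ML})/m\right\}-2w^T\nabla\phi=e_b . \]
By (\ref{h}), $n^{-2}\|h\|_2^2\to\int e_b^2$. Now (\ref{low2}) and (\ref{square}) give, for every $T$ and every smooth $b$,
\[ \liminf_{j\to\infty}\,[T]_j\ge\mathcal E(\phi)-(1-\gamma)\int e_b^2 . \]
Choose $u=\gamma\phi\,\mathcal D\phi/(\phi^2+s)$ with $s>0$. Then $e_b=-s\,\mathcal D\phi/(\phi^2+s)$. Since $\mathcal D\phi=0$ almost everywhere on $\{\phi=0\}$, dominated convergence gives $\int e_b^2\to0$ as $s\to0$. Therefore
\begin{equation}\label{lb}
\liminf_{j\to\infty}\,[T]_j\ge\mathcal E(\phi)\qquad\text{for every }T .
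\end{equation}
With (\ref{avg}) this is the lower bound in (b). By (\ref{R}) and (\ref{square}), the estimators $T^b$ just chosen approach it.

For (c), sum (\ref{lb}) over the coordinates, bound the average by the supremum, and maximize over $\phi$. This gives the lower bound.

For the upper bound, let $\Omega'$ be a slightly larger concentric ball. Then $\rho(\Omega')$ is the largest Dirichlet eigenvalue on $\Omega'$ of the operator $\sum_k\{R_k(b_W)-\gamma\mathcal D_k^*\mathcal D_k\}$, where
\[ \mathcal D^*\phi=-2w^T\nabla\phi-(\dv w+b_W)\phi . \]
This operator is self-adjoint, has smooth coefficients, and is uniformly elliptic with principal coefficient $4\gamma(J^TJ)^{-2}$. The principal eigenfunction $\phi$ of such an operator is smooth and positive inside the domain \cite[Theorem 8.38 and Corollary 8.11]{GT}. For each coordinate take $u=\gamma\mathcal D\phi/\phi$ near the closure of $\Omega$, and extend it smoothly to $\Theta$. On $\Omega$,
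\[ -\frac{\gamma\mathcal D^*\mathcal D\phi}{\phi}=-\frac{\mathcal D^*(u\phi)}{\phi}=2w^T\nabla u+\gamma^{-1}u^2+2b_Wu . \]
By (\ref{Ru}), the limiting risks $R(b)$ of the $p$ coordinate estimators $T^b$ add up to the constant $\rho(\Omega')$ on $\Omega$. Finally, dilation turns the quadratic form on $\Omega'$ into a uniformly elliptic form on $\Omega$, whose coefficients converge uniformly to the original ones as $\Omega'$ shrinks to $\Omega$. Hence $\rho(\Omega')\to\rho(\Omega)$, and (c) follows.

\medskip
If $\sigma$ were known, we could add $\sigma^2u(\that)$ to the WLS estimator $T_W$. Since $\E\{(T_W-g)u(\that)\}=\sigma^2(b_Wu+w^T\nabla u)+o(\sigma^2)$, we would obtain (\ref{Ru}) with $\gamma=1$. Part (b) says that exactly the fraction $m/(m+2)$ of this improvement on WLS survives when $\sigma$ is unknown.

\section{Worked example}
\label{example}

Take two groups of sizes $n_1$ and $n_2$, with means $e^{\theta_1}$ and $e^{\theta_2}$, a common $\sigma$ and normal errors. Put $m_j=n_j-1$, so that $m=m_1+m_2$. QL estimates each mean by its group average, truncated to the parameter set, which we take to be a rectangle.

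First let $g=e^{\theta_1}$. Then $a_i=g/n_1$ in the first group and $a_i=0$ in the second, and
\[ \Delta=\frac{g^2m_1m_2}{n_1^2m}. \]
QL has $b=0$ and variance $g^2\sigma^2/n_1+o(\sigma^4)$. By Result~\ref{var}, ML or WLS adjusted to $b=0$ has variance
\[ g^2\left(\frac{\sigma^2}{n_1}-\frac{2m_1m_2}{n_1^2m}\,\sigma^4\right)+o(\sigma^4). \]
By Result~\ref{bayes}(a), no estimator with bias $o(\sigma^2)$ does better on average. For DWLS adjusted to $b=0$, the coefficient $-2$ becomes $+16$.

The unadjusted estimators behave differently. For the same $g$, ML has $b=-g(1/n_1-2/n)$, so it is more biased than QL whenever $n_1\ne n_2$. Next take $n_1=1$, $n\ge3$ and $g=\theta_1$. Then $\bar a=1/n$, $\beta=1-2/n$ and $\|M\tilde AM\|^2=(n-2)/n^2$. QL is $\log y_1$ near the model, and Result~\ref{mlql} gives
\begin{gather*}
b_{QL}=-\frac12,\qquad b_{ML}=-\frac32+\frac2n,\\
\Var(T_{ML})-\Var(T_{QL})=\frac{2(n-2)}{n^2}\,\sigma^4+o(\sigma^4).
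\end{gather*}
Here ML is worse than QL in both bias and variance. Thus the statement in \cite{LN} that ML is the less biased of the two does not hold for all models, and the large sample ordering of the variances does not hold for all fixed designs.

\section{Concluding remarks and discussion}
\label{conclude}

The preference for ML over QL found in \cite{LN} extends to every sample size, and to every competitor, provided that ML is adjusted for bias. For fixed $n$, WLS serves equally well as the starting point. The losses from starting with QL or DWLS can be computed from the hat matrix through $\Delta$. They are of relative order $\sigma^2$, and so are modest at the error levels usual in sedimentary dating.

The lower bounds for arbitrary estimators are averages over the parameters, and they assume normal errors. The estimators $T^b$ have the limiting risk (\ref{R}) under every error distribution with $\kappa_3=\kappa_4=0$, so the normal distribution is least favourable in that class for the criteria of Result~\ref{bayes}. Result~\ref{nec} shows that outside the class there is in general no best regular estimator. The number of parameters is fixed throughout, and our bounds are not uniform in $p$.

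\section*{Appendix}

Here we prove the remainder bound used in Result~\ref{mlql} and the relations (\ref{e1})--(\ref{e3}). All moments of the errors are assumed finite.

\subsection*{A bound on the estimation error}

Fix $\theta\in K$ and put $\omega_i(t)=f_i(\theta)/f_i(t)$, so that $r_i(t)=\omega_i-1+\sigma\omega_i\epsilon_i$. Both ML and QL minimize a function of $t$ of the form
\[ Q=q_0+\sigma^2q_1+\sigma\xi_1+\sigma^2\xi_2 . \]
For ML we take $Q(t)=G(t)^2|r(t)|^2/(2n)$, and
\begin{align*}
q_0&=\frac{G(t)^2}{2n}\sum(\omega_i-1)^2,& q_1&=\frac{G(t)^2}{2n}\sum\omega_i^2,\\
\xi_1&=\frac{G(t)^2}{n}\sum\omega_i(\omega_i-1)\epsilon_i,& \xi_2&=\frac{G(t)^2}{2n}\sum\omega_i^2(\epsilon_i^2-1).
\end{align*}
For QL, $q_0=n^{-1}\sum(\omega_i-1-\log\omega_i)$, $\xi_1=n^{-1}\sum\omega_i\epsilon_i$ and $q_1=\xi_2=0$.

In both cases $q_0(\theta)=0$, and (A1) and (A2) give $q_0(t)\ge c_0|t-\theta|^2$ for a constant $c_0>0$. Also $q_1(t)\ge q_1(\theta)$; for ML this is the inequality between arithmetic and geometric means. In particular $\nabla q_0(\theta)=\nabla q_1(\theta)=0$.

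Let $Z$ be the largest supremum norm on $\Theta$ of the derivatives of $\xi_1$ and $\xi_2$ of order at most five. At a fixed $t$, each derivative of order at most six is an average of independent centred terms with bounded moments. It is $O_*(n^{-1/2})$ by the Marcinkiewicz--Zygmund inequality. The embedding of the Sobolev space $W^{1,k}(\Theta)$ in $C(\Theta)$, for $k>p$, then gives $Z=O_*(n^{-1/2})$.

Any minimizer $t$ satisfies $Q(t)\le Q(\theta)$, and so $c_0|t-\theta|^2\le C\sigma Z|t-\theta|$. Hence
\begin{equation}\label{loc}
|t-\theta|\le C\sigma Z=O_*(\tau).
\end{equation}
For any constant $c_1>0$, Markov's inequality shows that the indicator of the event $\{\sigma Z>c_1\}$ is $O_*(\tau^k)$ for every $k$.

\subsection*{The remainder in Result~\ref{mlql}}

Hold $\epsilon$ fixed. For $0\le s\le\sigma$, let $Q_s$ be the criterion with $s$ in place of $\sigma$, and let $t_s$ minimize it. Suppose that $\sigma Z\le c_1$ with $c_1$ small. At $\theta$ we have $\nabla^2(q_0+s^2q_1)\ge2c_0I$. By (\ref{loc}), all the minimizers therefore lie in an interior ball about $\theta$ on which $\nabla^2Q_s\ge c_0I$. Thus $t_s$ is unique and smooth in $s$, and $\nabla Q_s(t_s)=0$.

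Differentiate this equation $j$ times in $s$, where $1\le j\le4$. This expresses $-\nabla^2Q_s(t_s)\,t_s^{(j)}$ as $(\partial_s^j\nabla Q_s)(t_s)$ plus further terms. The first term is $O(Z)$, because $|\nabla q_1(t_s)|\le C|t_s-\theta|\le CZ$. Each further term has a coefficient bounded by $C(1+Z)$ and contains at least one factor $t_s^{(i)}$ with $1\le i<j$. By induction,
\[ \left|\frac{d^j}{ds^j}\,g(t_s)\right|\le CZ(1+Z)^C,\qquad 1\le j\le4 . \]
At $s=0$ this bound holds for every $\epsilon$, since we may apply it with $\sigma$ as small as we please. Hence $a^T\epsilon$, $\epsilon^TS\epsilon$ and $F_3(\epsilon)$ are all $O_*(n^{-1/2})$.

Use Taylor's theorem on $\{\sigma Z\le c_1\}$, and the bound $O_*(\tau^4)$ for the indicator of the complement. This gives
\[ T-g=\sigma a^T\epsilon+\sigma^2\epsilon^TS\epsilon+\sigma^3F_3(\epsilon)+O_*(\sigma^4n^{-1/2}). \]
Taking variances yields (\ref{raw}) with remainder $O(\sigma^5/n)$.

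\subsection*{Proof of (\ref{e1})--(\ref{e3})}

Now the errors are normal, $Q$ is the ML criterion and $G=G(\theta)$. The function $Q(t)$ depends only on $t$ and $y$. Put
\begin{gather*}
U=\nabla Q(\theta),\qquad \Lambda=\E\nabla^2Q(\theta),\qquad W=\nabla^2Q(\theta)-\Lambda,\\
\mathcal B=\E\nabla^3Q(\theta),\qquad \zeta=\Lambda^{-1}U .
\end{gather*}
Then $U$, $W$ and $\nabla^3Q(\theta)-\mathcal B$ have mean zero and are $O_*(\tau)$. Differentiating $q_0$ and $q_1$ twice gives
\[ \Lambda=\frac{G^2}{n}\Big\{J^TJ+2\sigma^2\sum_i(J_i-\bar J)(J_i-\bar J)^T\Big\}. \]
So $\Lambda^{-1}$ is bounded and $v=G^2\Lambda^{-1}\nabla g$. Up to a constant,
\[ \log P=-n\log(\sigma G)-nQ(\theta)/(\sigma G)^2 . \]
As $\nabla^\circ(\sigma G)=0$, we have
\begin{equation}\label{scores}
\tau^2\nabla^\circ\log P=-U/G^2,\qquad \tau^2(\partial_\ell\log P+n)=2Q(\theta)/G^2=\tau^2|\epsilon|^2 .
\end{equation}

Let $e=\that-\theta$, which is $O_*(\tau)$ by (\ref{loc}). On $\{\sigma Z\le c_1\}$ the point $\that$ is interior and $\nabla Q(\that)=0$. Hence $\nabla Q(\that)=O_*(\tau^3)$, and Taylor's theorem gives
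\[ U+(\Lambda+W)e+\tfrac12\mathcal B[e,e,\cdot]=O_*(\tau^3). \]
It follows first that $e=-\zeta+O_*(\tau^2)$, and then that
\begin{equation}\label{eexp}
e=-\zeta+\Lambda^{-1}W\zeta-\tfrac12\Lambda^{-1}\mathcal B[\zeta,\zeta,\cdot]+O_*(\tau^3).
\end{equation}
In the same way, $2Q(\that)=2Q(\theta)-\zeta^TU+O_*(\tau^3)$.

Since $n/m\le p+1$, we have $0\le Q(\that)/m\le Q(\theta)/m=O_*(\tau^2)$. Therefore
\begin{equation}\label{sig}
\frac{\hat\sigma^2}{n}=\frac{2Q(\that)}{mG(\that)^2}=\frac{2Q(\theta)-\zeta^TU}{mG^2}+O_*(\tau^3).
\end{equation}
Because $|\epsilon|^2/m-1=O_*(n^{-1/2})$, this implies $\hat\sigma^2-\sigma^2=O_*(\sigma\tau)$. Thus $|\hat\sigma-\sigma|\le|\hat\sigma^2-\sigma^2|/\sigma=O_*(\tau)$, and $c(\that,\hat\sigma)=c+O_*(\tau)$.

Expand $g(\that)$ to second order in $e$ and insert (\ref{eexp}) and (\ref{sig}). The outcome is
\[ T_c-g=-\frac{V^TU}{G^2}+\frac{2cQ(\theta)}{mG^2}+O_*(\tau^3), \]
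where $V=v+V_1$ and
\[ V_1=\Lambda^{-1}\left\{-Wv+\tfrac12\mathcal B[v,\zeta,\cdot]-\tfrac12G^2(\nabla^2g)\zeta+\frac cmU\right\}. \]
By (\ref{scores}) this is (\ref{e1}).

The vector $V_1$ is linear in $(U,W)$. Its coefficients are nonrandom and are bounded together with their first derivatives in $(\theta,\ell)$. Hence $V_1=O_*(\tau)$. With $y$ fixed,
\begin{gather*}
\partial_\theta U=\Lambda+W,\qquad \partial_\ell U=0,\\
\partial_\theta W=\nabla^3Q(\theta)-\partial_\theta\Lambda,\qquad \partial_\ell W=-\partial_\ell\Lambda .
\end{gather*}
Each of these has a bounded mean and differs from it by $O_*(\tau)$. The same is then true of $\dv^\circ V_1$. This proves (\ref{e2}) with
\[ \nu=cn/m-\E\dv^\circ V_1 . \]
The term $c\Lambda^{-1}U/m$ contributes $cp/m$ to $\E\dv^\circ V_1$, so $\nu=\nu_0+c$. The function $\nu_0$ is a polynomial in $\sigma^2$, the entries of $\Lambda^{-1}$, and bounded functions of $\theta$ with bounded gradients. It therefore has bounded first derivatives in $(\theta,\sigma)$.

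Finally, $\E V_1=0$ identically in the parameters. As $V_1$ is a polynomial in $y$ and $P$ is a normal density, we may differentiate this identity under the integral sign. We obtain $\E(V_1^T\nabla^\circ\log P)=-\E\dv^\circ V_1$. The scores have mean zero, so taking expectations in (\ref{e1}) gives (\ref{e3}).

\end{document}
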